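\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\e}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lie}{\mathrm{Lie}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\code}[1]{\langle #1\rangle}

\title[Sharp Rates for Linear-Control Systems]
{Sharp Approximation Rates and Generalization Bounds for Linear-Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

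\begin{abstract}
We study the reconstruction of a diffeomorphism of $\R^n$, $n\ge2$, from $M$ random observations, by means of the flow of a fixed system $\dot x=\sum_{i=1}^lF_i(x)u_i$ trained with an $L^2$ penalty of weight $\beta$. Scagliotti bounded the generalization error by a bias $\kappa_\beta$, which vanishes with $\beta$ at an unspecified speed, plus a Wasserstein term. Under an analyticity assumption, satisfied by the Gaussian system of Agrachev and Sarychev, we obtain explicit rates. A $C^s$ target is approximated in mean square within $\e$ by a control of norm $\e^{-n/(s(n+2))}$, and $\kappa_\beta$ is at most $\beta^{s(n+2)/(s(n+2)+n)}$, up to logarithms. Both exponents are sharp. For bounded losses, every minimizer of the training functional has generalization error at most $M^{-2s/(2s+n)}$, up to logarithms, when $\beta$ is properly chosen. For smooth targets, $\beta=1/M$ gives $M^{-1+o(1)}$ in every dimension. With noisy labels, a penalty of degree $n+2$ attains the minimax rate, up to logarithms, for all $s$ at once.
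\subsection*{Keywords}
Deep Learning, Linear-Control System, Generalization Error, Metric Entropy, Minimax Rate.
\subsection*{MSC2020 classification}
Primary: 93B05, 41A25. Secondary: 68T07, 62G08, 49J15.
\end{abstract}

\maketitle

\section{Introduction}

Since \cite{E17,HR17}, a deep Residual Neural Network has often been modelled by the flow of a control system, with the weights in the role of controls. One of the simplest models of this kind is the linear-control system
\begin{equation}\label{eq:sys}
\dot x=\sum_{i=1}^lF_i(x)u_i,\qquad x\in\R^n,\quad u\in\U:=L^2([0,1],\R^l),
\end{equation}
whose time-one flow we denote by $\Phi_u$. Agrachev and Sarychev \cite{AS1,AS2} found a condition on the Lie algebra of the fields under which these flows approximate, on compact sets, all diffeomorphisms diffeotopic to the identity.

Scagliotti \cite{S} turned this result into a learning method. Given a loss $a$ and the values of a target $\Psi$ at points $x^1,\dots,x^M$ sampled from a compactly supported probability measure $\mu$, one takes a minimizer $\tilde u^M$ of
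\begin{equation}\label{eq:FM}
\F^M(u):=\frac1M\sum_{j=1}^Ma\big(\Phi_u(x^j)-\Psi(x^j)\big)+\frac\beta2\|u\|_{L^2}^2 .
\end{equation}
He proved that, for fixed $\beta$, these functionals $\Gamma$-converge to
\begin{equation}\label{eq:F}
\F(u):=\EE_\mu[a(\Phi_u-\Psi)]+\frac\beta2\|u\|_{L^2}^2,
\end{equation}
and he deduced that, for $M$ large enough,
\begin{equation}\label{eq:old}
\EE_\mu[a(\Phi_{\tilde u^M}-\Psi)]\le2\kappa_\beta+C_{a,\Psi,\beta}\,W_1(\mu_M,\mu).
\end{equation}
Here $\mu_M$ is the empirical measure, and $\kappa_\beta$ is the supremum of $\EE_\mu[a(\Phi_u-\Psi)]$ over the minimizers of $\F$. Inequality \eqref{eq:old} gives consistency, but no rate. The convergence $\kappa_\beta\to0$ is only qualitative. Moreover, the constant furnished by the proof is of order $\exp(C\beta^{-1/2})$, while $W_1(\mu_M,\mu)\ge cM^{-1/n}$ if $\mu$ has a bounded density.

Later work has followed two lines. The first bounds the sampling error over a prescribed set of controls. Marion \cite{Ma} obtained the order $M^{-1/4}$ for bounded Lipschitz controls, and Hanson and Raginsky \cite{HaR} estimated Rademacher complexities through Chen--Fliess series. Melnikov and Milz \cite{MM} proved that optimal values converge at the rate $M^{-1/2}$ when the controls lie in an $L^\infty$ ball. These results do not estimate the bias. The second line obtains rates for the whole error, but enlarges the family of fields with $M$. Marzouk, Ren, Wang and Zech \cite{MRWZ} did so for density estimation. \'Alvarez-L\'opez, Liverani and Zuazua \cite{ALZ} constructed neural ODEs of growing width that reproduce the rates of histogram and nearest-neighbour estimators for H\"older targets. On the approximation side, Cheng, Li, Lin and Shen \cite{CLLS} identified the minimal time with a sub-Finsler distance, for targets that can be approximated in bounded time. We do not know of a published rate for the whole error of the minimizers of \eqref{eq:FM}.

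In this paper we prove such rates for every family that satisfies the hypotheses of \cite{S} and is, in addition, bounded and holomorphic in a conic neighbourhood of $\R^n$. This includes the Gaussian family for which those hypotheses are verified in \cite{AS2}. For a target of class $C^s$, set
\begin{equation}\label{eq:exp}
\alpha:=\frac{n}{s(n+2)},\qquad \theta:=\frac1{1+\alpha}=\frac{s(n+2)}{s(n+2)+n}.
\end{equation}
Up to logarithmic factors, accuracy $\e$ in $L^2(\mu)$ is achieved by a control of norm $\e^{-\alpha}$, and $\kappa_\beta\le C\beta^\theta$. Neither exponent can be improved (Theorems~\ref{thm:approx}, \ref{thm:lower} and~\ref{thm:kappa}). Our main result, Theorem~\ref{thm:main}, replaces \eqref{eq:old}. For a bounded loss it states that, with high probability, every minimizer satisfies
\begin{equation}\label{eq:new}
\EE_\mu[a(\Phi_{\tilde u^M}-\Psi)]\le C\log^C\!\Big(\frac M\beta\Big)\Big(\beta^\theta+\frac{\beta^{-(1-\theta)(n+2)/2}}{M}\Big).
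\end{equation}
Balancing the two terms gives $M^{-2s/(2s+n)}$. Unbounded losses are covered as well. For smooth diffeomorphisms, the choice $\beta=1/M$ gives the rate $M^{-1+o(1)}$, whose exponent does not depend on $n$. Theorem~\ref{thm:noise} treats noisy labels.

The exponent $n+2$ comes from the following count. A control of norm $T$ consists of about $T$ short pieces. Errors are amplified by at most $e^{CT}$, so each piece matters through about $T^n$ Taylor coefficients with $T$ digits each. The flow therefore carries at most about $T^{n+2}$ bits. The main work is to show that this many bits can be stored in the control and read by the flow, without destroying the input and without extra state variables.

Several ideas are borrowed. Storing Taylor coefficients as digits of a few real parameters is the bit extraction method for feedforward networks \cite{BMM,YZ,LSYZ}. Computing on the digits of a point by piecewise affine maps goes back to Moore \cite{Mo}, and undoing a computation to recover its input to Bennett \cite{Be}. The bracket identity \eqref{eq:identity} is a form of the differentiators of Billig and Futorny \cite{BF}. Polynomial fields were generated from finitely many fields, in a related context, in \cite{CLT}. The entropy and penalization arguments follow the classical schemes of \cite{KT,BBM}.

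Section~\ref{sec:prel} contains the assumptions and the construction of a convenient chart. In Section~\ref{sec:ens} we separate ensembles of $T^{n+2}$ points with controls of norm about $T$. In Section~\ref{sec:app} we determine the cost of approximation and the decay of $\kappa_\beta$. Section~\ref{sec:gen} is devoted to the generalization error.

\section{Notations and Preliminary Results}\label{sec:prel}

We fix $n\ge2$ and $R:=20n$. The closed balls of radius $r$ about the origin of $\R^n$ and of $\mathbb C^n$ are $B_r$ and $\BB_r$. Polynomials have real coefficients. We put $[X,Y]=DY\,X-DX\,Y$, and $\Lie$ is the Lie algebra generated by $F_1,\dots,F_l$. The positive constants $C,c$ may change from line to line. Until the end of Section~\ref{sec:ens} they depend only on the fields.

\begin{assumption}\label{ass:an}
For some $c_0>0$, the fields $F_1,\dots,F_l$ extend to bounded holomorphic maps on $\{z\in\mathbb C^n:|\mathrm{Im}\,z|<c_0(1+|\mathrm{Re}\,z|)\}$.
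\end{assumption}

\begin{assumption}\label{ass:lie}
The Lie algebra strong approximating property holds: for some $m\ge1$ and every compact set $K$, each $C^m$ vector field is the uniform limit on $K$ of a sequence in $\Lie$ that is bounded in $C^1(K)$.
\end{assumption}

By the Cauchy estimates, Assumption~\ref{ass:an} implies that the fields and all their derivatives are bounded on $\R^n$. We may therefore use the following result of \cite{AS1,AS2}; see also \cite[Section~3]{S}.

\begin{theorem}\label{thm:AS}
If smooth fields, bounded with all their derivatives, satisfy Assumption~\ref{ass:lie}, then every diffeomorphism diffeotopic to the identity is a uniform limit of flows $\Phi_u$ on each compact set. For every $\nu>0$, Assumption~\ref{ass:lie} holds for the $2n$ fields $\partial_i$ and $e^{-|x|^2/(2\nu)}\partial_i$.
\end{theorem}

This Gaussian family satisfies Assumption~\ref{ass:an} with $c_0=1/2$. From now on Assumptions~\ref{ass:an} and~\ref{ass:lie} are in force.

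A flow has \emph{cost} at most $\tau$ if it equals $\Phi_u$ for some $u$ with $\int_0^1|u|\le\tau$. By arc-length reparametrization, it is equivalent to ask for $\|u\|_{L^2}\le\tau$. Costs are subadditive under composition and are preserved by inversion.

\begin{lemma}\label{lem:jets}
There is a point at which every $3$-jet of a vector field is the jet of an element of $\Lie$.
\end{lemma}
\begin{proof}
Choose a point where the space of $3$-jets of elements of $\Lie$ has maximal dimension. Near that point these spaces form a smooth subbundle of the jet bundle. If it were proper, a nonzero linear differential operator with smooth coefficients would annihilate $\Lie$ on a ball. This equation passes to uniform limits in the sense of distributions. By Assumption~\ref{ass:lie} it would hold for all smooth fields, which is absurd.
\end{proof}

We translate this point to the origin. Lifting a field $X$ to the field $(X(x),DX(x)B)$ on $\R^n\times GL_n(\R)$ preserves brackets. Lemma~\ref{lem:jets} and the Chow--Rashevsky theorem \cite{AS} then show that the pairs $(\Phi(0),D\Phi(0))$, with $\Phi$ of cost at most $1$, fill a neighbourhood of $(0,I)$. Composing finitely many such flows, we find a flow $A$ with $A(0)=0$ and $DA(0)=I/2$.

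The Koenigs limit $h:=\lim_k2^kA^k$ exists on a small complex ball. Indeed, there $|A^k(z)|\le(0.6)^k|z|$, so consecutive terms differ by $O((0.72)^k)$. We have $h(0)=0$, $Dh(0)=I$ and $h\circ A=h/2$. The last identity extends $h$ to an analytic diffeomorphism from the basin of attraction $\Omega\subset\R^n$ of the origin onto $\R^n$.

\begin{definition}
A \emph{move} of cost at most $\tau$ is a map $h\circ\Phi\circ h^{-1}$, on its natural open domain, where $\Phi$ is a flow of cost at most $\tau$. A move is \emph{holomorphic} on a complex ball with real centre if it is defined at the real points of the ball and extends holomorphically to the ball.
\end{definition}

For $k\in\mathbb Z$, the dilation $x\mapsto2^kx$ is a move of cost at most $C|k|$.

\begin{lemma}\label{lem:reg}
Let $\tau\ge1$, let $G$ be a move of cost at most $\tau$, and let $y$ be a point of its domain with $|y|,|G(y)|\le e^\tau$. Then $G$ is holomorphic and $e^{C\tau}$-Lipschitz on the complex ball of radius $e^{-C\tau}$ about $y$.
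\end{lemma}
\begin{proof}
For flows in place of moves, this is Gronwall's lemma. Write $G(x)=2^kG'(2^{-k}x)$, with $k\le C\tau$ so large that $2^{-k}y$ and $2^{-k}G(y)$ lie in a small fixed ball near which $h^{-1}$ is biholomorphic. The move $G'$ has cost at most $C\tau$, and the claim follows from the one for flows.
\end{proof}

\begin{lemma}\label{lem:aff}
Let $L\ge1$, $\det B\ge0$ and $\|B\|,|b|\le e^L$. There is a move of cost at most $CL$, holomorphic on $\BB_{e^L}$, which is within $e^{-L}$ of $x\mapsto Bx+b$ on that ball.
\end{lemma}
\begin{proof}
Raising the singular values of $B$ to at least $e^{-2L}/2$ causes an error of at most $e^{-L}/2$. We may thus assume $\det B>0$ and $\|B^{-1}\|\le2e^{2L}$. By the polar decomposition, $B$ is a product of $O(L)$ matrices from any fixed neighbourhood of $I$. Hence some move $G$ of cost $O(L)$ has $G(0)=0$ and $DG(0)=B$. For $k\ge CL$, some move $G'$ of cost at most $1$ has $G'(0)=2^{-k}b$ and $DG'(0)=I$. By Lemma~\ref{lem:reg} and the Cauchy estimates,
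\[
2^kG'(G(2^{-k}x))=Bx+b+O(2^{-k}e^{CL})\qquad\text{on }\BB_{e^L}.
\]
It remains to take for $k$ a large multiple of $\lceil L\rceil$.
\end{proof}

\section{Ensemble Controllability with Cost Estimates}\label{sec:ens}

In this section the fields $F_i$ are written in the chart $h$.

\subsection{Polynomial perturbations and shears}

We first show that polynomial fields of high degree are cheap, provided that they act for a very short time.

\begin{lemma}\label{lem:poly}
There is $C_*\ge2$ with the following property. Let $D\ge2$ be an integer, let $P$ be a polynomial field of degree at most $D$ with coefficients bounded by $e^D$, and let $0<\eta\le D^{-C_*D}$. Then some move $G$ of cost at most $C\log D$ is holomorphic on $\BB_R$ and satisfies there
\[
|G-\Id-\eta P|\le\eta e^{-D}.
\]
\end{lemma}
\begin{proof}
Put $d=2D$. Let $\mathcal J$ be the space of $d$-jets of vector fields at $0$, normed by the sum of the moduli of the Taylor coefficients.

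\emph{Step 1.} We claim that each jet of norm at most $1$ is a linear combination of jets of brackets
\begin{equation}\label{eq:br}
\ad F_{i_1}\cdots\ad F_{i_k}F_{i_0},\qquad k\le C_1d,
\end{equation}
with coefficients whose moduli sum to at most $d^{C_1d}$.

By the Cauchy estimates, a fixed analytic change of coordinates at $0$ alters the norm by a factor of at most $C^d$. By Lemma~\ref{lem:jets}, some $V\in\Lie$ has $V(0)=0$ and $DV(0)=I$. Poincar\'e's theorem \cite{Ar} linearizes such a field analytically, so in this step we may assume $V(x)=x$.

Let $w,v$ be unit vectors with $v=w$ or $v\perp w$, and let $\ell(x)=w\cdot x$. Choose $X,Y\in\Lie$ with $3$-jets $\ell^2w$ and $\ell^3v$, in a fixed bounded subset of a fixed finite-dimensional subspace of $\Lie$. Since
\[
[\ell^2w,\ell^jv]=\ell^{j+1}\big(jv-2\ell(v)w\big),
\]
for $3\le j\le d$ we have $(\ad X)^{j-3}Y=c_j\ell^jv+O(|x|^{j+1})$ with $c_j\ge1$. For $j<3$, Lemma~\ref{lem:jets} gives such a field directly. The operator $\ad V$ multiplies homogeneous fields of degree $i$ by $i-1$. Applying
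\[
\prod_{0\le i\le d,\ i\ne j}\frac{\ad V-(i-1)}{j-i}
\]
therefore yields a field whose $d$-jet is exactly $c_j\ell^jv$. By the Jacobi identity, $\ad X$ and $\ad V$ are noncommutative polynomials in the $\ad F_i$, with bounded degree and bounded coefficients. This proves the claim for $\ell^jv$. Every unit vector is a combination, with coefficients at most $1$ in modulus, of $w$ and a unit vector orthogonal to $w$. Finally, by the polarization identity, a monomial of degree $j$ is a combination of powers $\ell^j$ with total weight at most $j^j/j!\le e^j$. The claim follows.

\emph{Step 2.} Fix $c_1,r_0>0$ so small that the pullbacks $G^*F_i=(DG)^{-1}F_i\circ G$ are holomorphic and uniformly bounded on $\BB_{r_0}$ whenever $G$ is a composition of flows $e^{t_jF_{i_j}}$ with complex times satisfying $\sum|t_j|\le c_1$. Let $\mathcal Y$ be the set of these pullbacks with real times and $\sum|t_j|\le c_1d^{-n}$.

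Let $\Lambda$ be a linear functional of norm $1$ on $\mathcal J$. By Step~1, $|\Lambda|\ge d^{-C_1d}$ on some bracket \eqref{eq:br}. The value of $\Lambda$ on that bracket is $\partial_{t_1}\cdots\partial_{t_k}\varphi(0)$, where
\[
\varphi(t):=\Lambda\big((e^{t_1F_{i_1}})^*\cdots(e^{t_kF_{i_k}})^*F_{i_0}\big).
\]
The function $\varphi$ is holomorphic and bounded by $C^d$ on the polydisc of radius $\rho=c_1/(C_1d)$. Put $\rho'=\rho d^{-n}$. On the cube $[-\rho',\rho']^k$, Cauchy's estimate along complex lines through $0$ shows that $\varphi$ is within $2C^dd^{-nN}$ of its Taylor polynomial of degree $N$. Bernstein's inequality for that polynomial, applied once in each variable, gives
\[
\sup_{[-\rho',\rho']^k}|\varphi|\ge(\rho'/N)^kd^{-C_1d}-2C^dd^{-nN}.
\]
Take $N=C_2d$. The first term is at least $C_2^{-C_1d}d^{-Cd}$ and the second is at most $2^{-C_2d}d^{(C-C_2)d}$, with $C$ independent of $C_2$. For a large integer $C_2$ we obtain $\sup_{\mathcal Y}|\Lambda|\ge d^{-Cd}$.

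Since $\Lambda$ is arbitrary, the convex hull of the jets of $\pm\mathcal Y$ contains a ball of radius $d^{-Cd}$ about $0$. By Carath\'eodory's theorem, every $Q\in\mathcal J$ is the jet of a sum $Z=\sum_\iota b_\iota Y_\iota$ of at most $Cd^n$ terms, with $Y_\iota\in\mathcal Y$ and $S:=\sum|b_\iota|\le d^{Cd}\|Q\|$.

\emph{Step 3.} Apply this to $Q(x)=rP(x/r)$, where $r$ is a small power of $1/2$. Then $S\le D^{CD}r^{1-D}$, and on $\BB_{rR}$
\[
|Z-Q|\le CS(Cr)^{2D+1}\le D^{CD}r^{D+2}.
\]
This is at most $re^{-D}/2$ for a suitable $r\ge D^{-C}$. The time-$t$ flow of $G^*F_i$ is $G^{-1}\circ e^{tF_i}\circ G$. Hence the composition of the time-$\eta b_\iota$ flows of the $Y_\iota$ is a move of cost at most $Cd^nd^{-n}+\eta S$. If $\eta S$ is small, it equals $\Id+\eta Z+O(\eta^2S^2)$ on $\BB_{r_0/2}$. Conjugation by the dilation of ratio $r$ adds $C\log D$ to the cost, and gives a move within $\eta e^{-D}/2+C\eta^2S^2/r$ of $\Id+\eta P$ on $\BB_R$. This is the assertion when $C_*$ is large.
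\end{proof}

The next result is the central tool. It adds to one coordinate a quantity computed by other moves, and leaves the input in place. The price of high precision is paid only once, however many terms are summed.

\begin{proposition}\label{prop:shear}
Let $L\ge2$, $1\le\tau\le L$, $1\le q\le L$ and $X\subset[-2,2]$. Let $H_1,\dots,H_q$ be moves of cost at most $\tau$ that map $Xe_1$ into $B_{R-1}$. Let $P_1,\dots,P_q$ be scalar polynomials on $\R^n$ of degree at most $L$ with coefficients bounded by $e^L$, and set
\[
f(t):=\sum_{i=1}^qP_i(H_i(te_1)).
\]
Then some move of cost at most $Cq(\tau+\log L)+CL\log L$ is within $e^{-L}$ of the shear $x\mapsto x+f(x_1)e_2$ on $\{x\in B_{e^L}:x_1\in X\}$.
\end{proposition}
\begin{proof}
For every function $P$ and every vector field $Y=\sum_jY_j\partial_j$ we have
\begin{equation}\label{eq:identity}
\begin{split}
-4PY=\sum_{j=1}^n\Big(&[x_j^2P\partial_j,[\partial_j,Y]]-2[x_jP\partial_j,[x_j\partial_j,Y]]\\
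&+[P\partial_j,[x_j^2\partial_j,Y]]\Big).
\end{split}
\end{equation}
To check it, fix $j$ and write $x=x_j$, $\mathcal L_g=\ad(g\partial_j)$, $\partial=\mathcal L_1$ and $\Pi Y=Y_j\partial_j$. The rules $\mathcal L_{xg}=x\mathcal L_g-g\Pi$ and $\mathcal L_g(xY)=x\mathcal L_gY+gY$ give
\begin{align*}
\mathcal L_{x^2P}\mathcal L_1&=x^2\mathcal L_P\partial-2xP\Pi\partial,\\
\mathcal L_{xP}\mathcal L_x&=x^2\mathcal L_P\partial+xP\partial-x\mathcal L_P\Pi-xP\Pi\partial+P\Pi,\\
\mathcal L_P\mathcal L_{x^2}&=x^2\mathcal L_P\partial+2xP\partial-2x\mathcal L_P\Pi-2P\Pi .
\end{align*}
Their combination with weights $1,-2,1$ is $-4P\Pi$, and we sum over $j$.

Let $D=\lceil C_0L\rceil$ and $\eta=D^{-C_*D}\le e^{-D}$, where the large constant $C_0$ is chosen last. Say that a move $G$ \emph{represents} a field $Y$ \emph{at order} $k$ near a real point if, on the complex ball of radius $e^{-CL}$ about that point, both are holomorphic and
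\[
|Y|\le e^{CL},\qquad G=\Id+\eta^k\big(Y+O(e^{CL-D})\big).
\]
The constant $C$ here does not depend on $C_0$, and it will be increased a bounded number of times. We have the following rules.
\begin{enumerate}
\item[(a)] A polynomial field of degree at most $L+2$ with coefficients bounded by $e^L$ is represented at order $1$, near all points of $B_{R-1}$, by a single move of cost $C\log D$. This is Lemma~\ref{lem:poly}.
\item[(b)] Let $H=H_i$ and $y\in Xe_1$. Then $G$ represents $Y$ near $y$ if and only if $HGH^{-1}$ represents $H_*Y$ near $H(y)$, at the same order. This follows from Taylor's formula and from Lemma~\ref{lem:reg} applied to $H^{\pm1}$.
\item[(c)] A composition of $O(L)$ moves that represent fields at order $k$ represents their sum at order $k$, since the cross terms are $O(e^{CL}\eta^{2k})$.
\item[(d)] If $G,G'$ represent $Y,Y'$ at orders $k,k'$, then $(GG')^{-1}G'G$ represents $[Y,Y']$ at order $k+k'$. Indeed, write $G=\Id+U$ and $G'=\Id+U'$. On a smaller ball, Taylor's formula gives $G'G-GG'=[U,U']+O(e^{CL}\eta^{k+k'+1})$, and the differential of $(GG')^{-1}$ is $I+O(e^{CL}\eta)$. The Cauchy estimates give $[U,U']=\eta^{k+k'}([Y,Y']+O(e^{CL-D}))$.
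\end{enumerate}
By (a) and (b), the field $Y=(H_i)_*e_2$ is represented at order $1$ near $H_i(Xe_1)$. By \eqref{eq:identity}, (a), (d) and (c), the field $P_iY$ is represented there at order $3$. By (b), so is $(P_i\circ H_i)e_2$ near $Xe_1$. The move obtained does not depend on the point of $X$. It consists of a bounded number of copies of $H_i^{\pm1}$, of moves from (a), and of their inverses. Composing over $i$, we get a move $G$ of cost at most $Cq(\tau+\log D)$ such that
\[
G(z)=z+\eta^3\big(f(t)e_2+O(e^{CL-D})\big)\qquad\text{if }t\in X,\ |z-te_1|\le\eta^2 .
\]
Let $S=\mathrm{diag}(1,\eta^3,\dots,\eta^3)$. On the set in the statement,
\[
S^{-1}G(Sx)=x+f(x_1)e_2+O(e^{CL-D}).
\]
This remains true if $S^{\pm1}$ are replaced by moves within $\eta^5$ of them, which cost $O(D\log D)$ by Lemma~\ref{lem:aff}. We conclude by fixing $C_0$ large.
\end{proof}

\subsection{Programs}

\begin{definition}
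Let $X\subset[-1,1]$. A move $H$ \emph{decides} a function $b:X\to\{0,1\}$ if $H(Xe_1)\subset B_{R-2}$ and $(2b(t)-1)\,e_1\cdot H(te_1)\ge1/2$ for all $t\in X$.

An \emph{instruction of size} $L\ge2$ on a set $W\subset B_{e^L}$ is a map of one of the following types, where $i\ne j$:
\begin{enumerate}
\item[(i)] an affine map as in Lemma~\ref{lem:aff}, possibly singular;
\item[(ii)] $x\mapsto x+P(x_i)e_j$, where $|x_i|\le1$ on $W$ and the polynomial $P$ has degree at most $L$ and coefficients bounded by $e^L$;
\item[(iii)] $x\mapsto x+\xi\, b(x_i)e_j$, where $|\xi|\le e^L$, $x_i\in X$ on $W$, and $b:X\to\{0,1\}$ is decided by a move of cost at most $L$.
\end{enumerate}
A \emph{program} on $W$ of length $k$ and size $L$ is a composition of $k$ instructions of size $L$, each acting on the image of $W$ under the previous ones.
\end{definition}

A program of size $L$ also has every larger size, so the next lemma applies at any higher precision.

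\begin{lemma}\label{lem:prog}
A program on $W$ of length $k$ and size $L$ is approximated on $W$ within $e^{-L}$ by a move of cost at most $Ck^2L\log(kL)$.
\end{lemma}
\begin{proof}
Each instruction is defined and $e^{CL}$-Lipschitz on the ball of radius $e^{-CL}$ about each point on which it acts. For type (iii) we extend $b$ by the sign of $e_1\cdot H(te_1)$. By Lemma~\ref{lem:reg}, on each such ball this quantity has constant sign and modulus at least $1/4$, and $H(te_1)\in B_{R-1}$.

For $L'\ge L$, each instruction is approximated within $e^{-L'}$, on the union of these balls, at cost $CL'\log L'$. For type (i) this is Lemma~\ref{lem:aff}. For the other types, conjugation by a rotation, approximated by the same lemma, reduces us to $(i,j)=(1,2)$, and we apply Proposition~\ref{prop:shear} with $q=1$. For type (ii) we take $H_1=\Id$. For type (iii) we take $H_1=H$ and
\[
P_1(y)=\xi\int_{-R}^{y_1}(1-t^2/R^2)^d\,dt\Big/\int_{-R}^R(1-t^2/R^2)^d\,dt .
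\]
If $d$ is a large multiple of $\lceil L'\rceil$, this polynomial is within $e^{-2L'}$ of $\xi\mathbf 1_{y_1>0}$ for $1/4\le|y_1|\le R$.

In the composition, the successive errors satisfy $\epsilon_j\le e^{CL}\epsilon_{j-1}+e^{-L'}$ as long as they stay below $e^{-CL}$. It suffices to take for $L'$ a large multiple of $kL$.
\end{proof}

The \emph{code} of a binary string $\omega=\omega_1\dots\omega_k$ is the number $\code\omega:=\sum_j\omega_j2^{-j}+2^{-k-1}$. The empty string has code $1/2$.

\begin{lemma}\label{lem:digital}
Let $m\ge2$ and $1\le k\le m$. The following maps are programs of length and size at most $m^C$.
\begin{enumerate}
\item[(a)] The map $\code\omega e_1\mapsto\code{\phi(\omega)}e_1$, where $\phi$ is computed by a Boolean circuit with at most $m$ inputs, binary gates and outputs.
\item[(b)] The map $x\mapsto\code\omega e_1$, where $\omega$ lists the first $k$ binary digits of each coordinate of $x$. It is defined on the points of $(0,1)^n$ whose coordinates are at distance at least $2^{-m}$ from $2^{-k}\mathbb Z$.
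\item[(c)] The map $\code{\omega^1\cdots\omega^n}e_1\mapsto(\code{\omega^1},\dots,\code{\omega^n})$, where each $\omega^i$ has length $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $t_0\in[0,1]$, the threshold $\mathbf 1_{t>t_0}$ is decided on $\{t\in[0,1]:|t-t_0|\ge2^{-m}\}$ at cost $m^C$. Indeed, the odd polynomial $P(t)=(3t-t^3)/2$ satisfies $t\le P(t)\le1$ on $[0,1]$ and $P(t)\ge9t/8$ on $[0,3/4]$. Thus $O(m)$ iterations bring $t-t_0$ to modulus at least $3/4$ and preserve its sign. Each iteration consists of the shear $x+P(x_1)e_2$ followed by $x\mapsto x_2e_1$, so Lemma~\ref{lem:prog} applies.

(a) Pad the string with two leading zeros. A function of its first two digits is a constant plus a combination of the thresholds at $1/4,1/2,3/4$, and a code of length $w\ge2$ is at distance at least $2^{-w-1}$ from these numbers. Consider the following operations: prepend a function of the first two digits; delete the first digit; exchange the first two digits; move the first digit to the end. Each acts on codes of a given length as an affine map plus a function of the first two digits. It is therefore realized by three instructions of type (iii), which write in $x_2$, and one affine map of rank one. The last two operations produce any permutation of the digits in polynomially many steps. We can thus evaluate the gates one at a time, and then keep only the outputs.

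(b), (c) A \emph{transfer} is the map $(x_i,x_j)\mapsto(2x_i-b,(x_j+b)/2)$, where $b=\mathbf 1_{x_i>1/2}$ and $x_i,x_j\in(0,1)$. It moves the first digit of $x_i$ to the front of $x_j$. It takes four instructions: halve $x_j$; add $\frac12\mathbf 1_{x_i>1/2}$ to $x_j$; subtract $\frac12\mathbf 1_{x_j>1/2}$ from $x_i$; double $x_i$. Say that a coordinate \emph{holds $w$ digits} if it is at distance at least $2^{-m-w}$ from $2^{-w}\mathbb Z$. If $x_i$ holds $w\ge1$ digits and $x_j$ holds $w'$, then after a transfer they hold $w-1$ and $w'+1$. Hence all the thresholds used below have margin at least $2^{-m-nk}$.

For (b), transfer $k$ digits to $x_2$ from each of the other coordinates. Then set $x_1=1/2$, transfer $nk$ digits from $x_2$ to $x_1$, set the other coordinates to $0$, and reorder the digits by (a). For (c), first reorder the digits, then set $x_2=\dots=x_n=1/2$ and transfer $k$ digits from $x_1$ to each of these coordinates.
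\end{proof}

\subsection{Separation of $T^{n+2}$ points}

The following lemma lets a single real number store an arbitrary string. It uses the iterates of one fixed move, so each digit is read at bounded cost.

\begin{lemma}\label{lem:chaos}
There are a move $E:B_{11}\to B_{11}$ with Lipschitz constant at most $11$, a continuous curve $\Gamma:\R\to B_{11}$, a number $\lambda\in[9,11]$, vectors $z_*,v\in B_1$ and a compact interval $J$ such that:
\begin{enumerate}
\item[(i)] $\Gamma(t+1)=E(\Gamma(t))$ for all $t$, and $|\Gamma(t)-z_*-\lambda^tv|\le C\lambda^{2t}$ for $t\le0$;
\item[(ii)] for every binary string $b_0\dots b_{T-1}$ there is $w\in J$ such that the first coordinate of $\Gamma$ satisfies $(2b_t-1)\Gamma_1(w+t)\ge1$ for $t=0,\dots,T-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g(x)=10\sin(x_1)e_1$. Apply Lemma~\ref{lem:poly} to the Taylor polynomial of degree $D$ of $10\sin(x_1)e_2$. Precompose the resulting move with $x\mapsto x_1e_1$ and postcompose it with $x\mapsto\eta^{-1}x_2e_1$, both approximated within $\eta^2$ by Lemma~\ref{lem:aff}. As $D\to\infty$, these moves converge to $g$ uniformly on $\BB_{12}$, hence in $C^2(B_{11})$. It is therefore enough to prove the assertions for every map $E$ that is $C^2$-close to $g$.

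Such a map sends $B_{11}$ into itself and is $11$-Lipschitz. It has a fixed point $z_*$ near $0$, and $DE(z_*)$ has a simple eigenvalue $\lambda$ near $10$ with a unit eigenvector $v$ near $e_1$. These data depend continuously on $E$. For integers $k\ge\max\{t,0\}$ put $\Gamma^k(t)=E^k(z_*+\lambda^{t-k}v)$. Taylor's formula at $z_*$ gives
\[
|\Gamma^{k+1}(t)-\Gamma^k(t)|\le C\,11^k\lambda^{2(t-k)}.
\]
Since $\lambda^2\ge81$, the sequence converges locally uniformly in $t$, and uniformly in $E$. Its limit $\Gamma$ satisfies (i) and depends continuously on $E$.

For $E=g$, the range of $\Gamma_1$ contains all small positive numbers and is invariant under $10\sin$. It is therefore $[-10,10]$. Consequently, for some compact interval $J$ and all $E$ close to $g$, we have $\Gamma_1(J)\supset[-9,9]$. Suppose that $J'\subset J$ is a compact interval with $\Gamma_1(J'+t)\supset[-9,9]$. It has a compact subinterval $J''$ with $\Gamma_1(J''+t)=(2b_t-1)[1,8]$. This last interval is longer than $2\pi$, and $|E-g|\le1$, so $\Gamma_1(J''+t+1)\supset[-9,9]$. Induction on $t$ proves (ii).
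\end{proof}

\begin{proposition}\label{prop:table}
Let $1\le p<m$ be integers and $T=2^p$. Let $b$ be a Boolean function of strings of a fixed length at most $m$, which depends on at most $(n+2)p$ of their digits. Then $\code\omega\mapsto b(\omega)$ is decided by a move of cost at most $m^CT$.
\end{proposition}
\begin{proof}
Increasing $p$ and $m$ by a constant, we may assume that $T$ is large. Pad the relevant digits with zeros and group them as $(i,j,t)$, where $i\in\{0,1\}^p$, $j=(j^1,\dots,j^n)\in(\{0,1\}^p)^n$ and $t\in\{0,\dots,T-1\}$. By Lemma~\ref{lem:chaos} there are numbers $w_{ij}\in J$ with
\begin{equation}\label{eq:words}
(2b(i,j,t)-1)\,\Gamma_1(w_{ij}+t)\ge1\qquad\text{for all }i,j,t .
\end{equation}

\emph{Step 1: storing the $T^{n+1}$ numbers $w_{ij}$.} Fix $i$. By Lemma~\ref{lem:digital}, a program of length and size $p^C$ sends $\code{i'j}e_1$ to $(\code{00j^1},\dots,\code{00j^n})$ if $i'=i$, and to a point of $[3/4,1]^n$ otherwise. Let $H_i$ be a move of cost $p^C$ within $1/(16T)$ of it. The $T^n$ points $y_j:=H_i(\code{ij}e_1)$ have mutual distances at least $r:=1/(8T)$. The points $H_i(\code{i'j'}e_1)$ with $i'\ne i$ are at distance at least $1/4$ from all the $y_j$. All these points lie in $B_{R/2}$.

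Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$, and consider the needle polynomial
\[
N(z):=\Big(1-\frac{|z|^2}{R^2}\Big)^d\,\frac{\mathsf T_d\big(1+(r^2-|z|^2)/R^2\big)}{\mathsf T_d(1+r^2/R^2)} .
\]
We have $N(0)=1$. Recall that $|\mathsf T_d|\le1$ on $[-1,1]$ and $\mathsf T_d(1+\xi^2)\ge(1+\xi)^d/2$ for $\xi\ge0$. If $d$ is a large multiple of $pT$, it follows that
\[
|N(z)|\le\tfrac12T^{-n}\ \text{ for }r\le|z|\le R,\qquad |N(z)|\le e^{-11T}\ \text{ for }\tfrac14\le|z|\le R .
\]
The matrix $(N(y_j-y_{j'}))$ is thus within $1/2$ of the identity in the $\ell^\infty$ operator norm. Hence there is a polynomial $P_i=\sum_j\xi_jN(\cdot-y_j)$, with $|\xi_j|\le2$, such that $P_i(y_j)=w_{ij}/(2T)$ for all $j$. Its degree is $O(pT)$, and its coefficients are $e^{O(pT)}$. The function $f(x_1)=\sum_iP_i(H_i(x_1e_1))$ satisfies
\[
\Big|f(\code{ij})-\frac{w_{ij}}{2T}\Big|\le2T^{n+1}e^{-11T}\le e^{-10T}.
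\]
Apply Proposition~\ref{prop:shear} with $q=T$, $\tau=p^C$ and $L=CpT$. We obtain a move $G_2$ of cost at most $p^CT$ that sends $\code{ij}e_1+\frac t{2T}e_2$ within $2e^{-10T}$ of $\code{ij}e_1+\frac{w_{ij}+t}{2T}e_2$.

\emph{Step 2: preparing the input.} By Lemma~\ref{lem:digital}(a),(c) and an affine map, $\code\omega e_1\mapsto\code{ij}e_1+\frac t{2T}e_2$ is a program of length and size $m^C$. By Lemma~\ref{lem:prog}, for any fixed $C'$ it is approximated within $\exp(-p^{C'}T)$ by a move $G_1$ of cost $m^CT$. Choose $C'$ large and apply Lemma~\ref{lem:reg} to $G_2$. Then $G_2G_1(\code\omega e_1)$ lies in $B_2$, and its second coordinate belongs to $[-1,1]$ and is within $e^{-9T}$ of $(w_{ij}+t)/(2T)$.

\emph{Step 3: reading the digit.} On $[-1,1]$, the function $y\mapsto\lambda^{T(2y-3)}$ is $1$-Lipschitz. It is within $e^{-9T}$ of a Taylor polynomial of degree $O(T)$ with coefficients bounded by $1$. Lemma~\ref{lem:prog}, applied to a program of three instructions, gives a move $G_3$ of cost $CT\log T$ that is within $2e^{-9T}$ of $x\mapsto z_*+\lambda^{T(2x_2-3)}v$ on $\{x\in B_2:|x_2|\le1\}$. Since $w_{ij}+t-3T\le-2T+C$, Lemma~\ref{lem:chaos}(i) yields
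\[
|G_3G_2G_1(\code\omega e_1)-\Gamma(w_{ij}+t-3T)|\le3e^{-9T}+C\,9^{-4T}.
\]
The move $E^{3T}$ costs $CT$ and multiplies this error by at most $11^{3T}$. As $11^3<9^4<e^9$, the point $E^{3T}G_3G_2G_1(\code\omega e_1)\in B_{11}$ is within $1/2$ of $\Gamma(w_{ij}+t)$. We conclude by \eqref{eq:words}.
\end{proof}

\section{Approximation of Diffeomorphisms: Sharp Cost}\label{sec:app}

Fix a compact set $K\subset\R^n$, an integer $s\ge1$ and a number $C_\Psi$. Let $K_1$ be the closed $1$-neighbourhood of $K$. Let $\mathcal C^s$ be the class of $C^s$ maps $\Psi:\R^n\to\R^n$ whose derivatives of orders $0,\dots,s$ are bounded by $C_\Psi$ on $K_1$. Invertibility of $\Psi$ will not be needed. From now on constants may also depend on $K$, $s$, $C_\Psi$ and the loss, but not on $\Psi\in\mathcal C^s$ or on the measure. The exponents $\alpha$ and $\theta$ are those of \eqref{eq:exp}.

\begin{theorem}\label{thm:approx}
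For every $\Psi\in\mathcal C^s$, every Borel probability measure $\mu$ on $K$ and every $\e\in(0,1/3]$, there is $u\in\U$ such that
\[
\|\Phi_u-\Psi\|_{L^2(\mu)}\le\e,\qquad\|u\|_{L^2}\le C\e^{-\alpha}\log^C(1/\e).
\]
\end{theorem}
\begin{proof}
Let $Q$ be a closed ball containing $K_1$ and all the sets $\Psi(K_1)$. Theorem~\ref{thm:AS}, applied to a homothety, gives a flow that maps $Q$ into $\Omega$. Following it by an approximation of a constant map (Lemma~\ref{lem:aff}), we obtain a fixed flow $\Theta$ such that $\chi:=h\circ\Theta$ maps $Q$ into $[1/4,3/4]^n$. The map $\chi^{-1}$ is smooth on all of $\R^n$. If $G=h\circ\Phi\circ h^{-1}$ is a move, then $\chi^{-1}G\chi$ is a restriction of the flow $\Theta^{-1}\Phi\Theta$. Using a fixed cutoff function, we find $\psi:\R^n\to[1/4,3/4]^n$ with $\|\psi\|_{C^s}\le C$ and $\psi=\chi\Psi\chi^{-1}$ on $\chi(K)$.

Let $j$ be a large integer, and put $k=sj$, $m=7k$, $p=\lceil nj/(n+2)\rceil$ and $T=2^p$. Let $W$ be the domain in Lemma~\ref{lem:digital}(b). Averaging over $z\in[0,1/8]^n$, we find $z$ such that
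\begin{equation}\label{eq:bad}
\mu\{x\in K:\chi(x)+z\notin W\}\le n2^{k+1-m}.
\end{equation}
On each dyadic cube of side $2^{-j}$ in $[0,1]^n$, take the Taylor polynomial of $\psi(\cdot-z)$ of degree $s-1$ at the centre, and round its coefficients to multiples of $2^{-k}$. The result is within $C2^{-k}$ of $\psi(\cdot-z)$ on the cube, and it is described by $O(k)$ bits. Each of these bits is a function of the $nj\le(n+2)p$ digits that identify the cube.

Consider the following program on $W-z$.
\begin{enumerate}
\item Translate by $z$, and read $k$ digits of each coordinate by Lemma~\ref{lem:digital}(b).
\item Prepend, one at a time, the $O(k)$ bits that describe the polynomial. Each step is a map $te_1\mapsto\frac12(t+b(t))e_1$, and $b$ is decided at cost $k^CT$ by Proposition~\ref{prop:table}.
\item Evaluate the polynomial at the dyadic point read in (1), and keep $k$ digits of each component. For large $j$ the value lies in $(0,1)^n$. Elementary arithmetic does this with $k^C$ gates, so Lemma~\ref{lem:digital}(a) applies.
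\item Write the result by Lemma~\ref{lem:digital}(c).
\end{enumerate}
This program has length at most $k^C$ and size $k^CT$, and it is within $C2^{-k}$ of $\psi$. Lemma~\ref{lem:prog} and conjugation by $\chi$ give a control with $\|u\|_{L^2}\le k^CT$ such that $|\Phi_u-\Psi|\le C2^{-k}$ on $K$ outside the set in \eqref{eq:bad}. Since the fields are bounded, on that set $|\Phi_u-\Psi|\le k^CT\le k^C2^{k+1}$. Therefore
\[
\|\Phi_u-\Psi\|_{L^2(\mu)}\le C2^{-k}+Ck^C2^k2^{-3k}\le C2^{-k}.
\]
Choose the least admissible $j$ for which this is at most $\e$. Then $T\le C\e^{-\alpha}$ and $k\le C\log(1/\e)$.
\end{proof}

We now bound the number of flows that can be distinguished at a given cost.

\begin{lemma}\label{lem:entropy}
For $T\ge3$ and $0<\e<1$, the set $\{\Phi_u:\|u\|_{L^2}\le T\}$ contains an $\e$-net for the uniform distance on $K$ whose cardinality has logarithm at most
\[
CT\log T\,\big(T+\log(1/\e)\big)^{n+1}.
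\]
\end{lemma}
\begin{proof}
By Assumption~\ref{ass:an} there is $c>0$ such that each flow $\Phi$ of cost at most $c$ is holomorphic, with $|\Phi-\Id|\le1$, on the polydisc of radius $\rho_x=c(1+|x|)$ about every real point $x$. On the real cube of half-side $\rho_x/(2n)$ about $x$, truncate the Taylor series of $\Phi-\Id$ at degree $d$. In the variable $(y-x)/\rho_x$ its coefficients are bounded by $1$; round them to multiples of $2^{-d}$. The total error is at most $C2^{-d}$, and there are at most $\exp(Cd^{n+1})$ possible outcomes.

Trajectories of cost at most $T$ that start in $K$ stay in a ball $B_{CT}$, which is covered by $C\log T$ such cubes. Thus the flows of cost at most $c$ fall into $\exp(Cd^{n+1}\log T)$ classes of diameter $C2^{-d}$ on $B_{CT}$. Split each flow of cost at most $T$ into $\lceil T/c\rceil$ factors of cost at most $c$. By Gronwall's lemma, two flows whose corresponding factors lie in the same classes differ by at most $e^{CT}2^{-d}$ on $K$. Take $d=\lceil C(T+\log(1/\e))\rceil$.
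\end{proof}

For the lower bounds we use the \emph{model case}, in which $K=[0,1]^n$ and $\mu$ is the Lebesgue measure on $K$. Let $\mathcal D^s$ be the set of smooth maps $\Psi$ such that $\Psi-\Id$ is supported in $K$ and has partial derivatives of orders $0,\dots,s$ bounded by $1/(2n)$. These are diffeomorphisms, diffeotopic to the identity along a segment. We take $C_\Psi$ so large that $\mathcal D^s\subset\mathcal C^s$. We also use the distance
\[
\varrho(f,g):=\big\|\min\{1,|f-g|\}\big\|_{L^2(\mu)}.
\]

\begin{theorem}\label{thm:lower}
In the model case, for every $T\ge3$ there is $\Psi\in\mathcal D^s$ such that
\[
\varrho(\Phi_u,\Psi)\ge c\,(T^{n+2}\log T)^{-s/n}\qquad\text{whenever }\|u\|_{L^2}\le T .
\]
In particular, the exponent $\alpha$ in Theorem~\ref{thm:approx} cannot be lowered.
\end{theorem}
\begin{proof}
Fix a nonzero smooth function $\varphi$ supported in $(0,1)^n$. For small $c$ and every integer $N\ge1$, the maps
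\begin{equation}\label{eq:packing}
x\mapsto x+cN^{-s}\sum_{j\in\{0,\dots,N-1\}^n}\omega_j\,\varphi(Nx-j)\,e_1,\qquad\omega_j\in\{0,1\},
\end{equation}
belong to $\mathcal D^s$. If $N^n\ge8$, the Varshamov--Gilbert bound \cite[Lemma~2.9]{Ts} provides $2^{N^n/8}$ strings $\omega$ with mutual Hamming distances at least $N^n/8$. The corresponding maps have mutual $\varrho$-distances at least $5\e$, where $\e=c'N^{-s}$. If each of them were within $\e$ of a flow of cost at most $T$, they would be within $2\e$ of distinct elements of the net of Lemma~\ref{lem:entropy}. Hence
\[
N^n\le CT\log T\,(T+\log N)^{n+1}.
\]
This is false for $N=\lceil(C'T^{n+2}\log T)^{1/n}\rceil$ if the constant $C'$ is large.
\end{proof}

\subsection{The bias of the Optimal Control problem}

\begin{assumption}\label{ass:loss}
The loss $a:\R^n\to[0,\infty)$ is $C^1$, with $a(0)=0$ and $|\nabla a(z)|\le C|z|$. We fix $\gamma\in[0,2]$ such that $a(z)\le C(1+|z|)^\gamma$.
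\end{assumption}

Every smooth Lipschitz loss with $a\ge0$ and $a(0)=0$, such as the loss $\sqrt{1+|z|^2}-1$ of \cite{S}, qualifies with $\gamma=1$. The quadratic loss qualifies with $\gamma=2$. The functionals $\F^M$ and $\F$ attain their minima by the direct method, as in \cite[Sections~4 and~5]{S}.

\begin{theorem}\label{thm:kappa}
Let Assumption~\ref{ass:loss} hold, and let $\Psi\in\mathcal C^s$ and $\beta\in(0,1/3]$. For every Borel probability measure $\mu$ on $K$ and every training set in $K$,
\begin{equation}\label{eq:kappa}
\max\big\{\kappa_\beta,\ \min\F,\ \min\F^M\big\}\le C\beta^\theta\log^C(1/\beta).
\end{equation}
All minimizers of $\F$ and $\F^M$ have norm at most
\[
T_\beta:=C\beta^{-(1-\theta)/2}\log^C(1/\beta),
\]
where we take $C\ge3$. In the model case, if $a(z)\ge c\min\{1,|z|^2\}$, then
\[
\sup_{\Psi\in\mathcal D^s}\kappa_\beta\ge c\,\beta^\theta\log^{-C}(1/\beta).
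\]
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:approx} to $\mu$, or to $\mu_M$, with $\e=\beta^{\theta/2}/3$. Since $a(z)\le C|z|^2$ and $1-\alpha\theta=\theta$, the control obtained proves \eqref{eq:kappa}. The bound on the norms follows from $a\ge0$. For the last assertion, take the target given by Theorem~\ref{thm:lower} with $T=T_\beta$. Then $\kappa_\beta\ge cT_\beta^{-2/\alpha}(\log T_\beta)^{-2s/n}$, and $(1-\theta)/\alpha=\theta$.
\end{proof}

\section{Ensembles growing in size and rates of convergence}\label{sec:gen}

From now on $x^1,\dots,x^M$ are independent with law $\mu$, an arbitrary Borel probability measure on $K$. We take $M\ge3$ and $\delta\in(0,1/3]$, and we denote by $\EE_M$ the average over $M$ independent observations. Since $\beta$ will depend on $M$, we replace $\Gamma$-convergence by a finite-sample comparison on balls of $\U$.

\begin{lemma}\label{lem:conc}
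Let $T\ge3$ and $S\ge1$. For $\|u\|_{L^2}\le T$, let $Z_u$ be a measurable function of one observation such that
\[
|Z_u|\le S,\qquad\EE Z_u^2\le S\,\EE Z_u,\qquad|Z_u-Z_{u'}|\le CT\sup_K|\Phi_u-\Phi_{u'}|.
\]
With probability at least $1-\delta$, for all such $u$,
\[
|\EE_MZ_u-\EE Z_u|\le\frac12\EE Z_u+\frac{CS}M\Big(T\log T\,(T+\log M)^{n+1}+\log\frac1\delta\Big).
\]
\end{lemma}
\begin{proof}
For fixed $u$, Bernstein's inequality shows that, with probability at least $1-2e^{-t}$, the left-hand side is at most
\[
\sqrt{2St\,\EE Z_u/M}+CSt/M\le\tfrac12\EE Z_u+CSt/M .
\]
Take a union bound over the net of Lemma~\ref{lem:entropy} with $\e=1/(MT)$. Passing from the net to an arbitrary $u$ changes both means by at most $C/M$.
\end{proof}

\subsection{The generalization error}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:an}, \ref{ass:lie} and~\ref{ass:loss} hold. Let $\Psi\in\mathcal C^s$ and $\beta\in(0,1/3]$, and put $\zeta:=(1-\theta)(n+2+\gamma)/2$. With probability at least $1-\delta$, every minimizer $\tilde u^M$ of $\F^M$ satisfies
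\begin{equation}\label{eq:main}
\EE_\mu[a(\Phi_{\tilde u^M}-\Psi)]\le C\log^C\!\Big(\frac M\beta\Big)\Big(\beta^\theta+\frac{\beta^{-\zeta}}M\log\frac1\delta\Big).
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] for $\beta=\frac13M^{-1/(\theta+\zeta)}$, the error is at most
\[
CM^{-\frac{2s}{2s+n+\gamma n/(n+2)}}\,\log^CM\,\log(1/\delta);
\]
\item[(ii)] if $\Psi$ is smooth and $\beta=1/M$, then for every $\eta>0$ the error is at most $C_{\eta,\Psi}M^{-1+\eta}\log(1/\delta)$, with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $T=T_\beta$ and $Z_u(x)=a(\Phi_u(x)-\Psi(x))$. For $\|u\|_{L^2}\le T$ we have $|\Phi_u-\Psi|\le CT$ on $K$. Thus $0\le Z_u\le CT^\gamma$, and Lemma~\ref{lem:conc} applies with $S=CT^\gamma$. By Theorem~\ref{thm:kappa}, every minimizer lies in this ball and has training error at most $C\beta^\theta\log^C(1/\beta)$. Hence
\[
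\EE Z_{\tilde u^M}\le2\,\EE_MZ_{\tilde u^M}+\frac{CT^\gamma}M\Big(T\log T\,(T+\log M)^{n+1}+\log\frac1\delta\Big),
\]
which gives \eqref{eq:main}. Assertion (i) follows from $\zeta/\theta=\alpha(n+2+\gamma)/2$. For (ii), a smooth $\Psi$ belongs to $\mathcal C^s$ for every $s$, with a suitable $C_\Psi$, and $\theta\to1$, $\zeta\to0$ as $s\to\infty$.
\end{proof}

\subsection{Noisy observations}

Suppose now that we observe $y^j=\Psi(x^j)+\xi^j$. The errors $\xi^j$ have law $N(0,\sigma^2I)$ with $\sigma\ge0$, and they are independent of each other and of the inputs. Constants may depend on $\sigma$. We use the bounded loss $a_0(z)=1-e^{-|z|^2/2}$ and a penalty that matches the entropy:
\[
\mathcal G^M(u):=\frac1M\sum_{j=1}^Ma_0(\Phi_u(x^j)-y^j)+\pi(u),\qquad\pi(u):=\frac{\log^2M}{M}\|u\|_{L^2}^{n+2}.
\]
This functional attains its minimum, again by the direct method. Its definition involves neither $s$ nor $\sigma$ nor $\mu$.

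\begin{theorem}\label{thm:noise}
Let $\Psi\in\mathcal C^s$. With probability at least $1-\delta$, every minimizer $\hat u$ of $\mathcal G^M$ satisfies
\[
\EE_\mu[a_0(\Phi_{\hat u}-\Psi)]\le CM^{-\frac{2s}{2s+n}}\log^CM+\frac CM\log\frac1\delta .
\]
In the model case with $\sigma>0$, for every estimator $\hat\Psi$ there is $\Psi\in\mathcal D^s$ such that $\EE_\mu[a_0(\hat\Psi-\Psi)]\ge cM^{-2s/(2s+n)}$ with probability at least $1/2$.
\end{theorem}
\begin{proof}
Since $a_0\le1$, for the upper bound we may assume that $M$ is large. Let $Z_u=a_0(\Phi_u(x)-y)-a_0(\xi)$. For $z\in\R^n$,
\[
\EE[a_0(z-\xi)-a_0(\xi)]=(1+\sigma^2)^{-n/2}\big(1-e^{-|z|^2/(2+2\sigma^2)}\big).
\]
Therefore $\EE Z_u$, $\EE_\mu[a_0(\Phi_u-\Psi)]$ and $\varrho(\Phi_u,\Psi)^2$ are comparable. Moreover $|Z_u|\le\min\{1,|\Phi_u(x)-\Psi(x)|\}$, so Lemma~\ref{lem:conc} applies with $S=C$. Use it for $T=3,\dots,M$, with $\delta/M$ in place of $\delta$. With probability at least $1-\delta$, for all $u$ with $\|u\|_{L^2}\le M$,
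\begin{align*}
|\EE_MZ_u-\EE Z_u|&\le\frac12\EE Z_u+\frac{C\log M}M\|u\|_{L^2}^{n+2}+\Delta\le\frac12\EE Z_u+\pi(u)+\Delta,
\end{align*}
where $\Delta=C(\log^{n+3}M+\log(1/\delta))/M$. A minimizer satisfies $\pi(\hat u)\le\mathcal G^M(0)\le1$, so it lies in this ball. For every $u$ in the ball, minimality gives
\begin{align*}
\tfrac12\EE Z_{\hat u}&\le\EE_MZ_{\hat u}+\pi(\hat u)+\Delta\\
&\le\EE_MZ_u+\pi(u)+\Delta\le\tfrac32\EE Z_u+2\pi(u)+2\Delta .
\end{align*}
Take the control of Theorem~\ref{thm:approx} with $\e=M^{-s/(2s+n)}$. Then $\EE Z_u\le C\e^2$ and $\pi(u)\le CM^{-1}\e^{-n/s}\log^CM=C\e^2\log^CM$. This proves the upper bound.

The lower bound is the standard argument of \cite[Chapter~2]{Ts}. Use the $2^{N^n/8}$ separated maps \eqref{eq:packing}, with $N=\lceil(C'M)^{1/(2s+n)}\rceil$. The Kullback--Leibler divergences between the corresponding laws of the sample are at most $CMN^{-2s}\le CN^n/C'$. If $C'$ is large, Fano's inequality shows that any rule for identifying the target fails, for some target, with probability at least $1/2$. Apply this to the rule that selects the map nearest to $\hat\Psi$ in the distance $\varrho$. When it fails, $\varrho(\hat\Psi,\Psi)\ge cN^{-s}$.
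\end{proof}

\begin{remark}
We do not claim that the rate in Theorem~\ref{thm:main}(i) is optimal. With exact labels, other procedures can be faster; for $s=1$ an example is the nearest-neighbour rate in \cite{ALZ}. The exponents proved to be sharp are those of the control norm, of $\kappa_\beta$, and of the error with noisy labels, each in the worst case over the class of targets.
\end{remark}

\section*{Conclusions}

For analytic fields and independent samples, the estimate \eqref{eq:old} can be replaced by the explicit bound \eqref{eq:main}, without changing the control system or the training functional. The bound rests on the fact that a control of norm $T$ carries $T^{n+2}$ bits, up to logarithms, for every family that satisfies Assumptions~\ref{ass:an} and~\ref{ass:lie}. Adding fields within this class may therefore improve the constants, but it cannot improve the exponents $\alpha$ and $\theta$.

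Our results concern global minimizers of the continuous-time problem, and errors measured in an integral norm. We have not treated the number of layers needed by a discretization, nor fields that are only smooth. We also leave open whether the exponent $\alpha$ is attainable in the uniform norm.

\end{document}
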